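\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\def\ga{\gamma}
\def\la{\lambda}
\def\si{\sigma}
\def\ep{\varepsilon}
\def\ka{\kappa}
\def\thh{\widehat\theta}
\def\Cov{{\rm Cov}}
\def\Var{{\rm Var}}

\title{Bayes Minimax Estimators for Small Area Models\\ Shrinking Both Means and Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Bayes versions of the Fay-Herriot model can shrink the estimated sampling variances together with the area means.
We ask whether such an estimator can be guaranteed to improve on the direct estimator, whatever the true means and variances.
Consider $m$ areas, $p$ covariates, sample sizes $n_i$ and prior shape constants $a_i$.
We show that the estimator of Sugasawa, Tamae and Kubokawa has risk bounded in the means if and only if $n_i+2a_i\ge m-p-1$ in every area.
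When there are many areas, enlarging the $a_i$ to meet this condition makes the estimator override areas measured almost without error.
We then give a model shrinking both means and variances whose Bayes estimator dominates the direct estimator under the invariant quadratic loss.
Samples of size two suffice if there are enough areas.
For a fixed shrinkage target the prior can be taken proper.
This gives admissible minimax estimators of normal means with unknown and unequal variances, for example when $n_i\ge4$ and $m\ge118$, or when $n_i\ge20$ and $m\ge10$.
\end{abstract}

\section{Introduction}

Model-based small area estimators replace noisy direct estimates by compromises between the data and a regression.
Fay and Herriot (1979) introduced their method as an application of the James-Stein estimator, which improves on the direct estimator even when the linking model is false.
A guarantee of this kind is valuable because some areas really are exceptional.

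The sampling variances usually have to be estimated as well.
For areas $i=1,\ldots,m$, suppose that we observe mutually independent statistics
\begin{equation}\label{samp}
X_i\sim N(\theta_i,\si_i^2),\qquad s_i=(n_i-1)S_i^2\sim\si_i^2\chi^2_{n_i-1},
\end{equation}
where $n_i\ge2$ is the sample size and $S_i^2$ is the direct variance estimate.
You and Chapman (2006) gave each $\si_i^2$ its own vague prior, and Maiti, Ren and Sinha (2014) pooled the variances by empirical Bayes.
Sugasawa, Tamae and Kubokawa (2017), hereafter STK, proposed the fully Bayesian model
\begin{equation}\label{stk}
\theta_i|\beta,\tau^2\sim N(z_i'\beta,\tau^2),\qquad \si_i^2|\ga\sim IG(a_i,b_i\ga),\qquad \pi(\beta,\tau^2,\ga)\propto1 .
\end{equation}
Here $z_i$ is a vector of $p$ covariates, $a_i,b_i>0$ are chosen by the user, and $IG(a,b)$ has density proportional to $x^{-a-1}e^{-b/x}$.
They studied posterior propriety, which holds for all $a_i$, and recommended $a_i=2$.
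More recently, Watakajaturaphon and F\'uquene-Pati\~no (2026) used global-local priors for the variances, and Zhao and Sugasawa (2026) obtained asymptotic regret bounds for a nonparametric empirical Bayes rule.

Does the James-Stein guarantee survive when both means and variances are shrunk?
We use the risk
\begin{equation}\label{risk}
R(\theta,\si^2;\thh)=E\Big[\sum_{i=1}^m(\thh_i-\theta_i)^2/\si_i^2\Big],
\end{equation}
where the expectation is under (\ref{samp}) alone.
The direct estimator $X$ has constant risk $m$, and it is minimax because it is so for known variances.

Bayes estimators dominating $X$ are well understood when there is a single variance.
Strawderman (1971) found proper Bayes minimax estimators for a known variance and $m\ge5$, and Strawderman (1973) did so for a common unknown variance.
Maruyama and Strawderman (2005, 2021) added closed forms and admissible generalized Bayes rules.
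Lin and Tsai (1973) allowed a general covariance matrix, but required a full Wishart estimate of it.
For the model (\ref{samp}), explicit James-Stein type rules were given by Berger and Bock (1976), under a differently weighted loss, and by Tong, Chen and Zhao (2012).
These rules are not derived from priors.
To our knowledge, no Bayes or generalized Bayes estimator has been shown to dominate $X$ in (\ref{samp}), and no admissible minimax estimator has been exhibited for $m\ge3$.

We first show that the guarantee fails badly in (\ref{stk}), and we determine exactly when the risk is unbounded in the means.
The two tails of the inverse gamma prior cause two different failures.
This diagnosis leads to a new hierarchy, for which we prove domination of $X$ in finite samples.
With a fixed shrinkage target, the same hierarchy gives proper Bayes minimax estimators.

Section \ref{sec:main} states the results for the STK model and for the new one.
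Section \ref{sec:num} evaluates their conditions for the designs considered by STK.
Section \ref{sec:conc} discusses what remains open, and the Appendix contains all proofs.

\section{Risk of Bayesian models shrinking both means and variances}\label{sec:main}

\subsection{The inverse gamma model and its maximum risk}\label{sec:stk}

Let $D$ denote the data.
Let $Z=(z_1,\ldots,z_m)'$ have rank $p$, and put $A=I_m-Z(Z'Z)^{-1}Z'$.
The STK estimator $\thh^{\,\rm STK}$ is the posterior mean of $\theta$ under (\ref{stk}).
In this subsection we assume $p\ge1$, $m>p+2$, and $A_{ii}>0$ for all $i$, so that no area has leverage one.
Define
$$
\nu=\min_{i}(n_i+2a_i).
$$

\begin{thm}\label{thm:stk}
{\rm (a)} For each fixed $\si^2$, $\sup_\theta R(\theta,\si^2;\thh^{\,\rm STK})<\infty$ if and only if $\nu\ge m-p-1$.\\
{\rm (b)} Suppose $n_i+2a_i=\nu\le m-p-3$. If $|X_i|\to\infty$ with the other data fixed, then $A\thh^{\,\rm STK}$ stays bounded.\\
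{\rm (c)} Suppose $n_i<2\sum_{j\ne i}a_j+3$. Let $\theta\sim N(Z\beta,\tau^2I_m)$ with $\tau^2>0$, and let $\si_i^2\to0$ with the other parameters fixed. Then $\liminf E[(\thh_i^{\,\rm STK}-\theta_i)^2]>0$.
\end{thm}

Part (b) says that a sufficiently exceptional area is put back near the regression plane.
The posterior explains $X_i$ by a huge $\si_i^2$, although $S_i^2$ says otherwise.
That the heavier tail gives way in such a conflict goes back to Dawid (1973) and O'Hagan (1979), and Bell and Huang (2006) discussed it for small areas.
Here the Student-type likelihood has tail exponent $n_i+2a_i$, while the marginal prior $\|A\theta\|^{-(m-p-2)}$ has an exponent that grows with $m$.
Adding areas of fixed size therefore eventually makes the risk unbounded.

Part (c) concerns the other tail.
The remaining areas keep $\ga$ away from zero, and the prior then rules out a very small $\si_i^2$.
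The direct estimator becomes exact, but the STK estimator does not, even though the linking model for the means is correct.

With many areas, tuning cannot remove both failures.
If $m-p\ge\max_in_i+2$, the condition in (a) forces $2a_j\ge1$ for all $j$.
Then $2\sum_{j\ne i}a_j+3\ge m+2>n_i$, and (c) applies to every area.

\subsection{Alternative formulation with guaranteed improvement}\label{sec:new}

Theorem \ref{thm:stk} suggests heavier tails for the random effects and a heavier lower tail for the variances.
For constants $0<\rho<1$ and $c>0$, we consider
\begin{equation}\label{new}
\begin{split}
&\theta_i|\beta,\la,\ka_i,\si_i^2\sim N\Big(z_i'\beta,\ \frac{1-\la\ka_i}{\la\ka_i}\,\si_i^2\Big),\qquad
\ka_i\sim Be\Big(\frac{\rho n_i-1}{2},\frac{(1-\rho)n_i}{2}\Big),\\
&\si_i^2=\ka_i^{\rho}(1-\ka_i)^{1-\rho}\zeta_i,\qquad \zeta_i|\ga_i\sim IG(a_i,b_i\ga_i),\qquad \ga_i|\ga\sim\Gamma(a_i,1/\ga),\\
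&\pi(\beta,\la,\ga)\propto\la^{(c-m)/2-1}\pi(\ga),\qquad 0<\la<1 .
\end{split}
\end{equation}
Here $Be$ is the beta distribution and $\Gamma(a,b)$ has shape $a$ and rate $b$.
The areas are independent given $(\beta,\la,\ga)$, and $\ka_i$ is independent of $(\zeta_i,\ga_i)$.
The prior $\pi(\ga)$ is either proper or equal to $1/\ga$.
We define
$$
n_*=\min_in_i,\qquad \ep=\max_i\frac{2a_i}{n_i},\qquad r=\frac{1+\ep}{1-\ep},\qquad q=\frac{\rho}{1-\rho},
$$
and assume from now on that $\rho(1-\ep)n_*>1$.

Several ingredients are borrowed.
Heavy-tailed random effects were used by Datta and Lahiri (1995), and the power prior on $\la$ is that of Strawderman (1971).
The law of $\zeta_i$ given $\ga$ is the scaled beta2 prior of P\'erez, Pericchi and Ram\'irez (2017).
Matching a beta prior to the degrees of freedom is a device of Maruyama and Strawderman (2005).
The additional ingredient is the factor $\ka_i^\rho(1-\ka_i)^{1-\rho}$.
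With it, the conditional Bayes rule given $(\beta,\la)$ has a closed form that does not depend on how the $\zeta_i$ are pooled.

Indeed, write $u_i=X_i-z_i'\beta$, and let $E_*$ denote the posterior expectation reweighted by $\si_i^{-2}$.
We show in the Appendix that the Bayes estimator under (\ref{risk}) is
\begin{equation}\label{est}
\thh_i^{\,\rm B}=\frac{E[\theta_i/\si_i^2|D]}{E[1/\si_i^2|D]}
=X_i-E_*\Big[\frac{\rho\la u_i}{1+(1-\rho)\la u_i^2/s_i}\Big].
\end{equation}
Hence $|\thh_i^{\,\rm B}-X_i|\le(\rho qs_i)^{1/2}/2$, which excludes both failures in Theorem \ref{thm:stk}.
The scales $\zeta_i$ are still shrunk toward $b_i\ga$, and this affects the weight of each area in estimating $\beta$ and $\la$.
The shrinkage is limited: given $(\beta,\la)$, it multiplies the posterior mean of $\si_i^{-2}$ by a factor between $1-\ep$ and $1+\ep$.

To state the domination result, let $\Xi=\min_\beta\sum_i(\theta_i-z_i'\beta)^2/\si_i^2$ and
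$$
\delta_1=\frac{2m}{r}-\frac{2(c+2)}{(1-\rho)(1-\ep)}\Big(1+\ep+\frac{3}{\rho n_*}\Big).
$$

\begin{thm}\label{thm:reg}
{\rm (a)} If $c>p$ and $\delta_1>0$, then the posterior under {\rm (\ref{new})} is proper and $R(\theta,\si^2;\thh^{\,\rm B})<m$ for all $\theta$ and $\si^2$.\\
{\rm (b)} If in addition $c>2p$ and $n_*\ge4$, then
\begin{equation}\label{oracle}
R(\theta,\si^2;\thh^{\,\rm B})\le m-\frac{\rho\,\delta_1(c-2p)}{c+2+\rho(1+\ep)(m+\Xi)\,n_*/(n_*-3)} .
\end{equation}
\end{thm}

The theorem places no restriction on the leverages or on the ratios of the true variances.
For example, with $\rho=2/3$ and $a_i=n_i/10$, part (a) holds for all sample sizes $n_i\ge2$ as soon as $p<c\le m/20-2$.
Thus a large number of areas, which is harmful in (\ref{stk}), is helpful in (\ref{new}).
When $c$ is a small fixed multiple of $m$ and $p$ is fixed, the saving in (\ref{oracle}) has the James-Stein order $m^2/(m+\Xi)$.

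\subsection{Proper priors and admissibility}\label{sec:adm}

The prior on $\la$ is proper only if $c>m$, which Theorem \ref{thm:reg} does not allow.
We can reach this range when the shrinkage target is fixed, as it is when values from an earlier census are used.
Replace $z_i'\beta$ by known constants $\mu_i$, so that $p=0$ and $\Xi=\sum_i(\theta_i-\mu_i)^2/\si_i^2$.
Let $\log\ga$ have a log-concave probability density, as it does for $\pi(\ga)=(1+\ga)^{-2}$.
Define
\begin{align*}
\Lambda&=\max_{0\le t\le1}(1+qt)(1-t),\qquad
\alpha=\sup_{n\ge n_*}\max_{0\le t\le1}\frac{1+qt}{n}\Big\{(1-t)(n-3+4t)+\frac{6-4t}{q}\Big\},\\
\delta_2&=\frac{2m}{r}-\frac{r}{1-\ep}\Big\{\alpha(c+2)+\frac{2\Lambda^2}{1-\rho}\Big(1+2\ep+\frac{9}{n_*}\Big)\Big\}.
\end{align*}

\begin{thm}\label{thm:adm}
{\rm (a)} If $c>m$ and $\delta_2>0$, then $\thh^{\,\rm B}$ is proper Bayes and admissible, and $R(\theta,\si^2;\thh^{\,\rm B})<m$ for all $\theta$ and $\si^2$. If also $n_*\ge4$, then {\rm (\ref{oracle})} holds with $p=0$ and $\delta_2$ in place of $\delta_1$.\\
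{\rm (b)} Proper Bayes, admissible minimax estimators exist in the model {\rm (\ref{samp})} whenever $n_*\ge n_0$ and $m\ge m_0$ for one of the pairs
$$
(n_0,m_0)=(4,118),\ (7,29),\ (20,10),\ (100,6),\ (350,5).
$$
\end{thm}

The first pair requires only three degrees of freedom for each variance.
The last pair reaches dimension five, where the known-variance construction of Strawderman (1971) begins.

The proofs use only two properties of the joint prior density of the $\log\zeta_i$.
One is the Lipschitz bound (\ref{lip}) below.
The other, needed only for Theorem \ref{thm:adm}, is that it is a log-concave probability density.
Both theorems therefore extend to the second STK formulation, in which $b_i$ is replaced by $b_i\exp(w_i'\eta)$ for covariates $w_i$, if $(\log\ga,\eta)$ has a proper log-concave prior.

\section{Numerical evaluation of the conditions}\label{sec:num}

Table \ref{tab:stk} applies Theorem \ref{thm:stk} to the three designs used by STK, with their choice $a_i=2$.
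For the survey data we use the typical sample size $n_i=100$.
In the simulation design the risk is unbounded and part (b) applies.
The failure in part (c) occurs in all three designs.
This is compatible with the favourable simulation results of STK, whose random effects were normal and whose variances were of comparable size.

\begin{table}[htb]
\caption{Conditions of Theorem \ref{thm:stk} with $a_i=2$.}\label{tab:stk}
\begin{center}
\begin{tabular}{lccccccc}
\toprule
Design & $m$ & $p$ & $n_i$ & $\nu$ & $m-p-1$ & $\sup_\theta R$ & $2\sum_{j\ne i}a_j+3$\\
\midrule
Simulation & 30 & 2 & 7 & 11 & 27 & infinite & 119\\
Survey data & 47 & 2 & 100 & 104 & 44 & finite & 187\\
Corn data & 8 & 3 & 3--5 & 7 & 4 & finite & 31\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

For the new model, take $\rho=1/2$.
In the survey design we may keep $a_i=2$, and Theorem \ref{thm:reg} then holds for $2<c\le16$.
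With a fixed target and the uniform prior on $\la$, that is $c=49$, we have $\alpha\le1.031$ and $\delta_2>22$, so the estimator is admissible and minimax.
In the simulation design the conditions are more restrictive: Theorem \ref{thm:reg} holds with $a_i=1/4$ and $2<c\le4$.
The corn data have too few areas for our conditions.

\section{Concluding remarks}\label{sec:conc}

A hierarchical Bayes estimator can shrink both means and variances and still dominate the direct estimator.
Normal random effects with inverse gamma variances do not achieve this when the areas are numerous and the samples small, but the hierarchy (\ref{new}) does.

The threshold in Theorem \ref{thm:stk}(a) is exact, whereas the conditions of Theorems \ref{thm:reg} and \ref{thm:adm} are only sufficient.
They limit the amount of variance pooling, severely so near the boundary pairs in Theorem \ref{thm:adm}(b).
The domination is proved for the loss in (\ref{risk}) and not for unweighted squared error.
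We have not proved admissibility when $\beta$ is estimated or when $n_*\le3$.

\vspace{0.8cm}
\begin{center}{\bf Appendix}\end{center}

\noindent
{\bf Proof of Theorem \ref{thm:stk}.}\ \
Write $\thh=\thh^{\,\rm STK}$, $d=m-p-2\ge1$, $\nu_i=n_i+2a_i>2$, $\bar s=\max_is_i$, $\omega_i^2=s_i+2b_i\ga$ and $h(\theta)=\|A\theta\|^{-d}$.
Let $e_i$ be the $i$-th unit vector.
The letter $C$ denotes positive constants free of the data and of $\theta$.
Integrating out $\si^2$, $\beta$ and $\tau^2$ gives
$$
\pi(\theta,\ga|D)\propto h(\theta)\prod_{i=1}^m\ga^{a_i}\{(\theta_i-X_i)^2+\omega_i^2\}^{-\nu_i/2}.
$$
Hence
\begin{equation}\label{ratio}
\thh-X=E_0[U\,h(X+U)]\big/E_0[h(X+U)].
\end{equation}
Under $E_0$, the variable $\ga$ has density proportional to $\prod_i\ga^{a_i}\omega_i^{1-\nu_i}$.
Given $\ga$, the $U_i$ are independent with densities $f_i(u)=C\omega_i^{-1}(1+u^2/\omega_i^2)^{-\nu_i/2}\le Cs_i^{-1/2}$.
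The denominator in (\ref{ratio}) is finite, because $AU$ has a bounded density on the $(d+2)$-dimensional range of $A$.

For $\ga\ge\bar s$, the function $\prod_i\ga^{a_i}\omega_i^{1-\nu_i}$ lies between two constant multiples of $\ga^{-\sum_i(n_i-1)/2}$.
Since $\sum_i(n_i-1)\ge m\ge d+3$, we get
\begin{equation}\label{mom}
E_0[\omega_i^{\xi}]\le C\bar s^{\,\xi/2}\qquad(0\le\xi<d+1).
\end{equation}
In particular $E_0\|U\|\le C\bar s^{1/2}$.
With $B=\|AX\|$, Markov's inequality gives
\begin{equation}\label{den}
E_0[h(X+U)]\ge C^{-1}(B+\bar s^{1/2})^{-d}.
\end{equation}

Call a function $Y(X,s)\ge0$ \emph{tame} if it is bounded in $X$ for each $s$, and $\sup_\theta E[(1+\bar s)^jY^2]<\infty$ for every $j$.
We claim that
\begin{equation}\label{tame}
Y_{\xi,\eta}=E_0\big[\|U\|^{\xi}\|A(X+U)\|^{-\eta}\big]\ \text{ is tame if }\ 1\le\xi\le\nu,\ \ \xi<d+2,\ \ 1<\eta<d+2 .
\end{equation}
Let $A_i$ be the orthogonal projection onto the complement of the span of $e_i$ and the columns of $Z$.
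It has rank $d+1$, and $\int\|Ay\|^{-\eta}dy_i=C\|A_iy\|^{1-\eta}$.
Since $\|U\|^\xi\le C\sum_i|U_i|^\xi$ and $|u|^\xi f_i(u)\le C\omega_i^{\xi-1}$,
$$
Y_{\xi,\eta}\le C\sum_iE_0\big[\omega_i^{\xi-1}\|A_i(X+U)\|^{1-\eta}\big].
$$
Choose $J_i$ so that $\{A_ie_j:j\in J_i\}$ is a basis of the range of $A_i$.
Then $A_iy=\sum_{j\in J_i}(y_j+\ell_j)A_ie_j$, where the $\ell_j$ depend only on the coordinates of $y$ outside $J_i$.
Therefore
$$
\|A_iy\|^{1-\eta}\le C\prod_{j\in J_i}|y_j+\ell_j|^{-\vartheta},\qquad \vartheta=\frac{\eta-1}{d+1}<1 .
$$
A random variable $V$ with density at most $M$ satisfies $\sup_\ell E|V+\ell|^{-\vartheta}\le CM^{\vartheta}$.
We apply this once to the $U_j$ and once to the $X_j$, and use (\ref{mom}), to obtain
$$
Y_{\xi,\eta}\le C\bar s^{(\xi-1)/2}\sum_i\prod_{j\in J_i}s_j^{-\vartheta/2},\qquad E[Y_{\xi,\eta}|s]\le C\bar s^{(\xi-1)/2}.
$$
The product of these bounds dominates $E[Y_{\xi,\eta}^2|s]$.
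As $\vartheta/2<(n_j-1)/2$, this proves (\ref{tame}).

Suppose now that $\nu\ge d+1$.
From (\ref{ratio}), (\ref{den}) and $B^d\le C\{\|A(X+U)\|^d+\|U\|^d\}$,
$$
\|\thh-X\|\le C\big\{\bar s^{1/2}+Y_{d+1,d}+\bar s^{d/2}Y_{1,d}\big\}.
$$
For $d\ge2$ the right side is tame by (\ref{tame}).
For $d=1$ it is tame as well, because $Y_{\xi,1}\le1+Y_{\xi\eta,\eta}$ for $\xi=1,2$ and $1<\eta<\min(\nu,3)/2$.
This proves sufficiency in (a).

Suppose next that $\nu_i=\nu<d+1$, which forces $d\ge2$.
Let $X=y+Te_i$ with $y$ and $s$ fixed and $|T|\to\infty$, so that $B$ is of order $|T|$.
In this paragraph and the next, $C$ may depend on $(y,s)$.
If $\|A(X+U)\|<B/2$, then $\|U\|>B/2$.
Hence (\ref{tame}) gives, for $1<\eta\le d$,
\begin{equation}\label{up}
E_0\|A(X+U)\|^{-\eta}\le(B/2)^{-\eta}+(B/2)^{-\nu}Y_{\nu,\eta}\le C(B^{-\eta}+B^{-\nu}).
\end{equation}
The event $\mathcal E=\{\|U+Te_i\|\le1\}$ has probability at least $C^{-1}B^{-\nu}$, as is seen by restricting to $1\le\ga\le2$.
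Put $e=AX/B$.
On $\mathcal E$ we have $h(X+U)\ge C^{-1}$, $h(X-U)=O(B^{-d})$ and $e'U=-B+O(1)$.
Moreover, $h(X+U)\ge h(X-U)$ whenever $e'U<0$.
By the symmetry of $U$, for large $|T|$,
$$
-E_0[e'U\,h(X+U)]=E_0\big[|e'U|\{h(X+U)-h(X-U)\}I(e'U<0)\big]\ge C^{-1}B^{1-\nu}.
$$
With (\ref{ratio}) and (\ref{up}), this gives $\|\thh-X\|\ge C^{-1}B^{\min(1,\,d+1-\nu)}\to\infty$.
By Fatou's lemma the risk at $\theta+Te_i$ tends to infinity, which completes (a).

For (b) we have $2<\nu\le d-1$.
The event $\mathcal E$ shows that $E_0[h(X+U)]\ge C^{-1}B^{-\nu}$.
So (\ref{up}) with $\eta=d-1$ gives
$$
\|A\thh\|\le E_0\|A(X+U)\|^{1-d}\big/E_0[h(X+U)]\le C(B^{\nu+1-d}+1)=O(1).
$$

For (c), fix $s_j$ for $j\ne i$ and let $s_i\downarrow0$.
The unnormalized density $\int\prod_j\ga^{a_j}(u_j^2+\omega_j^2)^{-\nu_j/2}d\ga$ of $U$ increases to a limit $F(u)$.
In $\int(1+\|u\|)F(u)du$, integrate over $u$ first.
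The remaining integrand is $O(\ga^{\sum_{j\ne i}a_j-(n_i-1)/2})$ at zero and $O(\ga^{(1-m)/2})$ at infinity, so the integral is finite.
Consequently $\int(1+\|u\|)h(x+u)F(u)du<\infty$ for almost every $x$.
For such $x$, dominated convergence gives
$$
\thh_i(x,s)-x_i\to\int u_ih(x+u)F(u)du\Big/\int h(x+u)F(u)du .
$$
Let $\mathcal M$ be the image of the finite signed measure $u_iF(u)du$ under $u\mapsto-Au$.
As a function of $Ax$, the numerator is the Newtonian potential of $\mathcal M$, and its distributional Laplacian is $-C\mathcal M$.
Since $F$ is positive and even in $u_i$, and $A_{ii}>0$, pairing $u_i$ with $-u_i$ shows that $\int u_i\,{\rm sgn}(e_i'Au)F(u)du>0$.
Thus $\mathcal M\ne0$, and the limit is nonzero on a set of $x$ of positive measure.

The variable $s_i/\si_i^2$ has a fixed distribution, and the marginal density of $X$ has a positive limit as $\si_i^2\to0$.
Fatou's lemma therefore gives $\liminf E[(\thh_i-X_i)^2]>0$.
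Since $E[(X_i-\theta_i)^2]\to0$, part (c) follows.
\qed

\vspace{0.6cm}
\noindent
{\bf Preliminaries for Theorems \ref{thm:reg} and \ref{thm:adm}.}\ \
We derive the posterior of $(\beta,\la)$, a bound on the risk, and three inequalities for $\la$.
Everything below includes the case $p=0$, with $u_i=X_i-\mu_i$.

\medskip\noindent
{\it The posterior.}\ \
Put
$$
y_i=\frac{\la u_i^2}{s_i},\qquad v_i=\frac{y_i}{1+y_i},\qquad t_i=\frac{(1-\rho)y_i}{1+(1-\rho)y_i},\qquad W_i=s_i(1+y_i)^{\rho}.
$$
We shall use the identities $1-\rho v_i=1/(1+qt_i)$ and $1-v_i=(1-t_i)(1-\rho v_i)$.
Given $\ga$, the density of $l_i=\log\zeta_i$ is a constant times $\cosh^{-2a_i}[\{l_i-\log(b_i\ga)\}/2]$.
The joint prior density $\phi$ of $l=(l_1,\ldots,l_m)$ is therefore finite and satisfies
\begin{equation}\label{lip}
|\log\phi(l)-\log\phi(\tilde l)|\le\sum_ia_i|l_i-\tilde l_i| .
\end{equation}

Up to a factor depending only on the data, the likelihood of area $i$ is $\si_i^{-n_i}\exp[-\{(X_i-\theta_i)^2+s_i\}/(2\si_i^2)]$.
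Integrating over $\theta_i$ turns this into $(\la\ka_i)^{1/2}\si_i^{-n_i}\exp\{-s_i(1+\ka_iy_i)/(2\si_i^2)\}$.
Substitute $\si_i^2=\ka_i^\rho(1-\ka_i)^{1-\rho}\zeta_i$ and multiply by the beta density.
The powers of $\ka_i$ and $1-\ka_i$ then reduce to $d\ka_i/\{\ka_i(1-\ka_i)\}=d\xi$, where $e^\xi=(1+y_i)\ka_i/(1-\ka_i)$.
The integral over $\ka_i$ is thus a constant times $\la^{1/2}\zeta_i^{-n_i/2}K(W_i/\zeta_i)$, where
$$
K(x)=\int_{-\infty}^\infty\exp\Big\{-\frac x2\big(e^{-\rho\xi}+e^{(1-\rho)\xi}\big)\Big\}d\xi .
$$
It follows that $\pi(\beta,\la|D)\propto\la^{c/2-1}\Phi(W)$, with
\begin{equation}\label{Phi}
\begin{split}
\Phi(W)&=\int\phi(l)\prod_ie^{-n_il_i/2}K(W_ie^{-l_i})\,dl\\
&=\prod_iW_i^{-n_i/2}\int\phi(\log W-\log x)\prod_ix_i^{n_i/2-1}K(x_i)\,dx .
\end{split}
\end{equation}
This is finite by (\ref{lip}), because $a_i<n_i/2$ and $\int_0^\infty x^{j-1}K(x)dx<\infty$ for all $j>0$.
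It is smooth because it is a Laplace transform in $W$.

Let $\Phi_i=-2W_i\,\partial\Phi/\partial W_i$.
It has the form (\ref{Phi}), with the positive function $-2xK'(x)$ in place of $K(x)$ in coordinate $i$.
Applying (\ref{lip}) to both $\Phi$ and $\Phi_i$ shows that
\begin{equation}\label{k}
k_i=-2\frac{\partial\log\Phi}{\partial\log W_i}\quad\text{and}\quad
k_i^*=-2\frac{\partial\log\Phi_i}{\partial\log W_i}\quad\text{lie in }\ [(1-\ep)n_i,\,(1+\ep)n_i].
\end{equation}
In particular $\Phi(W)\le\Phi(s)\prod_i(1+y_i)^{-\rho(1-\ep)n_*/2}$.
Keeping only $p$ factors with linearly independent $z_i$, we see that $\int\Phi(W)d\beta=O(\la^{-p/2})$.
The posterior is therefore proper for $c>p$, and we denote its expectation by $E_\pi$.

Differentiating the integrated likelihood with respect to $s_i$ and $X_i$ gives
$$
E[s_i/\si_i^2|\beta,\la,D]=k_i(1-\rho v_i),\qquad
E[s_i(\theta_i-X_i)/\si_i^2|\beta,\la,D]=-k_i\rho\la u_i(1-v_i).
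$$
This proves (\ref{est}), with
\begin{equation}\label{star}
E_*[f]=E_\pi[k_i(1-\rho v_i)f]\big/E_\pi[k_i(1-\rho v_i)].
\end{equation}

\medskip\noindent
{\it The risk.}\ \
Fix an area $i$ and drop its index where no confusion arises.
Then $\thh_i^{\,\rm B}=X_i+\sqrt s\,G$, where
$$
G=E_*[g],\qquad g=-\rho\la u(1-t)/\sqrt s,\qquad g^2=\rho q\la t(1-t).
$$
For the operators $\partial_1=\sqrt s\,\partial/\partial X_i$ and $\partial_2=s\,\partial/\partial s$, direct calculation gives
\begin{align*}
\partial_1g&=-\rho\la(1-t)(1-2t), & \partial_1t&=-2(1-t)g/q, & \partial_1\log W_i&=-2(1-\rho v)g,\\
\partial_2g&=(t-1/2)g, & \partial_2t&=-t(1-t), & \partial_2\log W_i&=1-\rho v .
\end{align*}
All these quantities are bounded.
Together with (\ref{k}), this justifies differentiating under the integral sign, and it shows that $G$, $\partial_1G$ and $\partial_2G$ are bounded.

We use the identity $E[(X_i-\theta_i)f]=\si_i^2E[\partial f/\partial X_i]$ of Stein (1981) and the identity $E[sf]=\si_i^2E[(n-1)f+2\partial_2f]$ of Efron and Morris (1976).
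They give
\begin{equation}\label{sure}
R(\theta,\si^2;\thh^{\,\rm B})-m=E\Big[\sum_i\psi_i\Big],\qquad \psi_i=(n-1)G^2+2LG,\qquad L=\partial_1+2G\partial_2 .
\end{equation}
With $\Delta=g-G$, the six derivatives above yield
\begin{align*}
Lg&=-\rho\la(1-t)(1-2t)-(1-2t)g(g-\Delta),\\
L\log\{\Phi_i\cdot(1-\rho v)\}&=k^*(1-\rho v)\Delta+2(1-t)(g-\rho v\Delta).
\end{align*}
The density defining $E_*$ is proportional to $\la^{c/2-1}\Phi_i\cdot(1-\rho v)$.
Hence $LG=E_*[Lg+\Delta\,L\log\{\Phi_i\cdot(1-\rho v)\}]$.
Since $G^2=E_*[g^2-\Delta^2]$, we obtain
\begin{align}
\psi_i&=E_*\big[\psi_0+(6-8t)g\Delta+\{2k^*(1-\rho v)-4\rho v(1-t)-n+1\}\Delta^2\big]\nonumber\\
&\le E_*\big[\psi_0+(6-8t)g\Delta+\{(1+2\ep)n+1\}\Delta^2\big],\label{psi}
\end{align}
where
$$
\psi_0=\rho\la\{qt(1-t)(n-3+4t)+6t-4t^2-2\}.
$$

\medskip\noindent
{\it Inequalities for $\la$.}\ \
Put $Q_i=\rho k_iv_i$ and $Q=\sum_iQ_i=-2\la\,\partial\log\Phi/\partial\la$.
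Let $f$ be a linear function with $f(1)\ge0$.
Integrating the $\la$-derivative of $f(\la)\la^{c/2}\Phi(W)$ gives $E_\pi[f(\la)(c-Q)+2\la f'(\la)]\ge0$.
The choices $f=\la$, $f=\la-E_\pi[\la]$ and $f=\la-1$ give, in turn,
\begin{equation}\label{ibp}
E_\pi[\la Q]\le(c+2)E_\pi[\la],\qquad \Cov_\pi(\la,Q)\le2E_\pi[\la],\qquad E_\pi[Q]\ge c-(c+2)E_\pi[\la].
\end{equation}

\vspace{0.4cm}
\noindent
{\bf Proof of Theorem \ref{thm:reg}.}\ \
Propriety was shown above.
In (\ref{psi}) we have $|6-8t|\le6$, $E_*[\Delta^2]\le E_*[g^2]$ and, by the Cauchy-Schwarz inequality, $E_*|g\Delta|\le E_*[g^2]$.
With $\bar k=(1+\ep)n$, it follows that
$$
\psi_i\le2\rho E_*\big[\la\{qt(1-t)(\bar k+2+2t)+3t-2t^2-1\}\big]
\le2\rho E_*\big[\la\{qt(\bar k+2)+3t-1\}\big].
$$
Since $(1-\rho v)qt=\rho v$ and $1+1/q=1/\rho$, formula (\ref{star}) turns the last expression into
$$
2\rho\,\frac{(\bar k+3/\rho)E_\pi[\la Q_i]-E_\pi[k\la]}{E_\pi[k(1-\rho v)]}.
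$$
By (\ref{k}), the denominator lies between $(1-\rho)(1-\ep)n$ and $(1+\ep)n$.
Thus
$$
\psi_i\le2\rho\Big\{\frac{1+\ep+3/(\rho n_*)}{(1-\rho)(1-\ep)}E_\pi[\la Q_i]-\frac1rE_\pi[\la]\Big\}.
$$
Summing over $i$ and using the first inequality in (\ref{ibp}), we get $\sum_i\psi_i\le-\rho\delta_1E_\pi[\la]<0$.
By (\ref{sure}), this proves (a).

For (b) we need a lower bound on $E_\pi[\la]$.
Let $\beta_0$ attain the minimum in $\Xi$.
Put $u_{0i}=X_i-z_i'\beta_0$ and $T=\rho(1+\ep)\sum_in_iu_{0i}^2/s_i$.
The function
$$
(\beta-\beta_0)'\nabla_\beta\log\Phi=\sum_i\rho k_i(1-v_i)\la u_iu_{0i}/s_i-Q
$$
is bounded in $(\beta,\la)$.
Its posterior mean is $-p$, as is seen by dilating $\beta$ about $\beta_0$ in $\int\Phi\,d\beta$ and differentiating.
Since $2(1-v_i)\la|u_iu_{0i}|/s_i\le v_i+\la u_{0i}^2/s_i$, it follows that $E_\pi[Q]\le2p+TE_\pi[\la]$.
For $p=0$ this is immediate from $v_i\le y_i$.
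The third inequality in (\ref{ibp}) now gives
\begin{equation}\label{low}
E_\pi[\la]\ge\frac{c-2p}{c+2+T}.
\end{equation}
Finally, $E[T]\le\rho(1+\ep)(m+\Xi)n_*/(n_*-3)$, and Jensen's inequality yields (\ref{oracle}).
\qed

\vspace{0.6cm}
\noindent
{\bf Proof of Theorem \ref{thm:adm}.}\ \
The bound $E_*[\Delta^2]\le E_*[g^2]$ is too crude for $c>m$.
We show instead that the terms in $\Delta$, summed over all areas, cost only a multiple of $E_\pi[\la]$ that does not grow with $m$.

Now $\la$ is the only variable of integration, and $t$ and $v$ are nondecreasing in it.
We may assume $u\ne0$, so that $g=-qt\sqrt s/u$.
Then $E_*[tg\Delta]=q^2(s/u^2)\Cov_*(t^2,t)\ge0$, while $E_*[g\Delta]=E_*[\Delta^2]$.
Since $qt=\rho v(1+qt)$, the definition of $\alpha$ gives $\psi_0\le\rho\la(\alpha n\rho v-2)$.
Hence (\ref{psi}) implies
\begin{equation}\label{psi2}
\psi_i\le\rho\alpha E_*[n\rho\la v]-2\rho E_*[\la]+\{(1+2\ep)n+7\}E_*[\Delta^2].
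\end{equation}

Let $E_\circ[f]=E_\pi[(1-\rho v)f]/E_\pi[1-\rho v]$.
By (\ref{k}) and (\ref{star}), $r^{-1}E_\circ[f]\le E_*[f]\le rE_\circ[f]$ for $f\ge0$.
Since $\la v$ increases and $1-\rho v$ decreases in $\la$, we have $E_\circ[\la v]\le E_\pi[\la v]$.
Also $E_\circ[\la]=E_\pi[\la]-\rho\,\Cov_\pi(\la,v)/E_\pi[1-\rho v]$, and this covariance is nonnegative.
Therefore
\begin{equation}\label{two}
E_*[n\rho\la v]\le\frac{r}{1-\ep}E_\pi[\la Q_i],\qquad
E_*[\la]\ge\frac1r\big\{E_\pi[\la]-q\,\Cov_\pi(\la,v)\big\}.
\end{equation}

For two values $\la$ and $\tilde\la$, with tildes marking the corresponding quantities,
$$
t-\tilde t=(1-\rho)\frac{u^2}{s}(\la-\tilde\la)(1-t)(1-\tilde t),\qquad
q(t-\tilde t)=\rho(v-\tilde v)(1+qt)(1+q\tilde t).
$$
Multiplying these equations gives $(g-\tilde g)^2\le\rho^2\Lambda^2(\la-\tilde\la)(v-\tilde v)$.
Averaging over two independent posterior draws, we get $\Var_\pi(g)\le\rho^2\Lambda^2\Cov_\pi(\la,v)$.
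Hence
\begin{equation}\label{var}
E_*[\Delta^2]\le E_*[(g-E_\pi[g])^2]\le\frac{r\rho^2\Lambda^2}{1-\rho}\Cov_\pi(\la,v).
\end{equation}
Substituting (\ref{two}) and (\ref{var}) into (\ref{psi2}), and using $1/r\le r\Lambda^2$, we obtain
\begin{equation}\label{psi3}
\frac{\psi_i}{\rho}\le\frac{r\alpha}{1-\ep}E_\pi[\la Q_i]-\frac2rE_\pi[\la]
+\frac{r\Lambda^2}{1-\rho}\Big(1+2\ep+\frac9{n_*}\Big)\Cov_\pi(\la,\rho n_iv_i).
\end{equation}

It remains to sum the covariances.
By Pr\'ekopa (1973), integrating a log-concave function over some of its arguments leaves a log-concave function.
So $\phi$ is log-concave.
After the definition of $K$ is inserted, the integrand in the first line of (\ref{Phi}) is jointly log-concave in $(\log W,l,\xi_1,\ldots,\xi_m)$.
Thus $\Phi$ is log-concave in $\log W$, and
$$
H=-2\log\Phi(W)-(1-\ep)\sum_in_i\log W_i
$$
is convex in $\log W$.
By (\ref{k}), it is also nondecreasing in each coordinate.
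Each $\log W_i$ is convex in $\log\la$, so $H$ is convex in $\log\la$.
Its derivative $Q-(1-\ep)\sum_i\rho n_iv_i$ is therefore nondecreasing, and has nonnegative covariance with $\la$.
By the second inequality in (\ref{ibp}),
$$
(1-\ep)\sum_i\Cov_\pi(\la,\rho n_iv_i)\le\Cov_\pi(\la,Q)\le2E_\pi[\la].
$$
Summing (\ref{psi3}) and using the first inequality in (\ref{ibp}) now gives $\sum_i\psi_i\le-\rho\delta_2E_\pi[\la]<0$.
So the risk is below $m$, and (\ref{oracle}) follows from (\ref{low}) as before.

For $c>m$ the prior is proper, and the Bayes risk is at most $m$.
The loss is strictly convex and all sampling distributions have the same null sets.
The Bayes rule is therefore unique almost everywhere, and hence admissible.
This proves (a).

For (b), let all $a_i\downarrow0$ and $c\downarrow m$.
By continuity, some choice with $a_i>0$ and $c>m$ satisfies (a) provided that $\rho n_*>1$, $\alpha<2$ and
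\begin{equation}\label{m0}
m>\frac{1}{2-\alpha}\Big\{2\alpha+\frac{2\Lambda^2}{1-\rho}\Big(1+\frac9{n_*}\Big)\Big\}.
\end{equation}
The expression maximized in $\alpha$ is affine in $1/n$.
For $n_*\ge n_0$, we thus have $\alpha\le\max\{\Lambda,\max_tP(t)/n_0\}$, where $P(t)=(1+qt)\{(1-t)(n_0-3+4t)+(6-4t)/q\}$.
The five pairs follow from the values below.
\begin{center}
\begin{tabular}{cclccc}
\toprule
$n_0$ & $\rho$ & $P(t)$ & $\Lambda$ & bound on $\alpha$ & bound on right side of (\ref{m0})\\
\midrule
4 & 2/3 & $4+9t-2t^2-8t^3$ & 9/8 & 1.76 & 117.6\\
7 & 1/2 & $10+6t-8t^2-4t^3$ & 1 & 1.57 & 28.6\\
20 & 1/2 & $23+6t-21t^2-4t^3$ & 1 & 1.18 & 9.96\\
100 & 1/3 & $(1+t/2)(109-101t-4t^2)$ & 1 & 1.09 & 5.99\\
350 & 1/5 & $(1+t/4)(371-359t-4t^2)$ & 1 & 1.06 & 4.99\\
\bottomrule
\end{tabular}
\end{center}
\qed

\end{document}
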